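\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof that Two Parents Suffice\\ for Exact Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of Kearns, Roth, and Ryu (SODA~2026), agents on a directed acyclic graph fit least-squares predictors of a common label and forward nothing but their predictions. Suppose that each agent sees one of $d$ features. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam proved that $O(d^2)$ agents with two parents each can recover the best linear predictor on all features exactly. The depth is $O(d\log d)$ if the network is fixed before the distribution and $O(d)$ if it is chosen afterwards. All three orders are optimal.

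We give a simpler, self-contained proof of this theorem. The hard step is to simulate an agent with three parents by agents with two. The earlier proof encodes complex arithmetic in triples of predictions and then runs every two-parent network of at most $303$ agents side by side. We write down one network of $41$ agents and verify it with a period-three recurrence and a pair of parallel lines. The fixed network then has at most $164d^2$ agents. We also shorten the analysis of the fixed three-parent network, and we prove the quadratic lower bound without factoring polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner in a network often hears what its neighbors have concluded without seeing their evidence. This happens in social learning \cite{degroot}, and it happens in systems where one trained model consumes the outputs of others. Each conclusion discards some of the evidence behind it. Can the network be arranged so that nothing of value is missing at the end, and at what cost?

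Kearns, Roth, and Ryu \cite{krr} pose this question for linear regression. Agents occupy the vertices of a directed acyclic graph (DAG). Each regresses a label $Y$ on its own features and on the predictions of its parents. The benchmark is the regression of $Y$ on all $d$ features, and a network is \emph{exact} if its output equals this benchmark.

Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam \cite{networks} let a designer build the network, with one feature and at most $b$ parents per agent. An \emph{adaptive} designer knows the distribution, while an \emph{oblivious} designer must use one network for all distributions. Their main theorem says that $b=2$ allows exact aggregation in both settings, and it determines the optimal depth and number of agents up to constant factors.

Their proof builds networks with three parents per agent and then replaces each three-parent agent by a two-parent gadget. The gadget is the most involved part. It takes ten lemmas to show that, for each distribution, some gadget with at most $303$ agents works. A gadget that works for all distributions is then assembled from every candidate of that size.

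\subsection{Our results}

We give a simpler proof of the following theorem. Apart from the explicit constants, it is due to \cite[Theorems~5.3, 6.2, and~7.1]{networks}. The terms are defined in Section~\ref{sec:prelim}. For $d=1$, a single agent is exact.

\begin{theorem}
\label{thm:main}
Let $d\ge2$, and consider distributions with finite second moments.
\begin{enumerate}
\item[(i)] One network with at most two parents per agent, at most $164d^2$ agents, and depth $O(d\log d)$ is exact for every distribution.
\item[(ii)] Every distribution of feature rank $r\ge1$ has an exact network with at most two parents per agent, at most $41\bigl(1+\binom r2\bigr)$ agents, and depth at most $41r$.
\item[(iii)] Fix a parent limit $b\ge2$. Exactness requires depth at least $d$ on some normalized distribution, and $\Omega(d^2)$ agents on some normalized distribution. A network that is exact for all normalized distributions has depth $\Omega(d\log d)$.
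\end{enumerate}
\end{theorem}

We keep the route through three parents and change the three steps that carry most of the work (Table~\ref{tab:compare}). No result of \cite{networks} is assumed.

\begin{table}[htbp]
\centering
\caption{What each step uses in the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{P{0.19\linewidth}P{0.40\linewidth}P{0.31\linewidth}}
\toprule
Step & Proof in \cite{networks} & This proof\\
\midrule
From three parents to two &
Products and quotients encoded in triples, a $263$-step evaluation, case distinctions, and all graphs with at most $303$ agents &
One graph with $41$ agents, one recurrence, and one pair of parallel lines\\
\addlinespace
Combining earlier predictions &
Explicit merging weights and a separate analysis of the leaves &
One projection fact for both the merges and the leaves\\
\addlinespace
$\Omega(d^2)$ agents &
Unique factorization, irreducibility of the symmetric determinant, and a divisibility argument &
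A square matrix whose range contains an open set is invertible\\
\bottomrule
\end{tabular}
\end{table}

The main change is the gadget (Lemma~\ref{lem:gadget}). Ten agents produce three successively better predictions. We then run one recurrence three times, and four more agents finish. The same graph and the same argument cover all inputs, including linearly dependent ones, so no enumeration is needed.

For three parents, we show that the desired prediction lies in a suitable span and never compute its coefficients (Lemma~\ref{lem:insert}). For the number of agents, we make the correlations with the label generic along with the covariance matrix, which removes the need for factorization (Lemma~\ref{lem:rigid}).

The adaptive three-parent network and the depth lower bounds already have elementary proofs in \cite{networks}. We include these in condensed form. That paper also finds the rate of approximate aggregation with one parent, a separate question that we do not revisit.

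\section{Preliminaries}
\label{sec:prelim}

The features $x_1,\ldots,x_d$ and the label $Y$ are real random variables with finite second moments. We treat them as vectors with inner product $\langle u,v\rangle=\E[uv]$. The \emph{error} of a vector $f$ is $\|Y-f\|^2$, and $f$ is \emph{better} than $g$ if its error is strictly smaller. Let $P_W$ be the orthogonal projection onto a finite-dimensional subspace $W$. For a list of vectors and subspaces, $\fit(\cdots)$ denotes the projection of $Y$ onto their span. This is the unique vector of least error in the span, and also the unique vector $f$ in the span with $Y-f$ orthogonal to it.

Put $H=\spn(x_1,\ldots,x_d)$. The \emph{feature rank} is $r=\dim H$, and the \emph{global predictor} is $f^*=\fit(H)$. An agent that observes $x_\ell$ and receives $f_1,\ldots,f_k$ from its parents predicts $\fit(x_\ell,f_1,\ldots,f_k)$. All predictions lie in $H$. We often name an agent by its prediction.

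\subsection{Projection}

An agent that receives $f$ repeats it if $Y-f$ is orthogonal to all of the agent's inputs, and otherwise predicts something better. In particular, error never increases along a path. Splitting a span into $W$ and the part orthogonal to $W$ gives
\begin{equation}
\label{eq:split}
 \fit(W,q_1,\ldots,q_k)=\fit(W)+\fit(q_1-P_Wq_1,\ldots,q_k-P_Wq_k).
\end{equation}
We use three more facts, checked in Appendix~\ref{app:prelim}. The last one lets a single parent stand in for a whole subspace.

\begin{lemma}
\label{lem:proj}
Let $W$ be a finite-dimensional subspace and let $p=\fit(W)$.
\begin{enumerate}
\item[(a)] If a subspace $U\subseteq W$ contains $p$, then $\fit(U)=p$.
\item[(b)] If $\fit(W,q)\ne p$, then $\fit(W,q)-p$ is a nonzero multiple of $q-P_Wq$.
\item[(c)] If $x\in W$ and both $Y-f$ and $Y-g$ are orthogonal to $W$, then $\fit(x,p,f,g)=\fit(W,f,g)$.
\end{enumerate}
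\end{lemma}

\subsection{Networks and the two settings}

A \emph{network} consists of a finite DAG of agents $A_i$, a choice of one feature for each agent, and an output agent. The set of parents of $A_i$ is $\Pa(A_i)$, and the number of children is unrestricted. The \emph{depth} is the largest number of agents on a path that ends at the output. The network is \emph{exact} for a distribution if the output predicts $f^*$. It may depend on the distribution in the adaptive setting, and only on $d$ in the oblivious setting.

The lower bounds use \emph{normalized} distributions. These have $\|x_i\|\le1$ for all $i$ and $f^*=\sum_iw_ix_i$ for some $w$ with $\sum_i|w_i|\le1$.

\section{Related Work}
\label{sec:related}

Kearns, Roth, and Ryu \cite{krr} bound the error on long paths in which every block of consecutive agents of a given length sees all features. Bateni et al.\ \cite{classification} treat binary classification. Pal \cite{pal} improves the lower bound for cyclic allocations, and Bateni et al.\ \cite{rates} find the optimal rate on such paths. These papers bound the error of a given network.

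The closest work is \cite{networks}, which to our knowledge has the only earlier proof of Theorem~\ref{thm:main}. We take several ideas from it. For three parents, these are the rounds, the splitting of earlier predictions into overlapping halves, and the projection identity of its Lemma~D.2. For two parents, they are the representation of predictions by complex numbers (its Lemma~E.1) and the three steps that produce a scaled copy of a triple (its Lemma~E.4). Our identity~\eqref{eq:half} is equivalent to its Lemma~E.6. For the number of agents, we use its idea of perturbing a generic covariance matrix and its count of equations.

Two classical facts are related to our arguments, although we rely on neither. Lemma~\ref{lem:proj}(c) is a form of the parallel subspace property behind Powell's conjugate direction method \cite{powell}. The period three in Lemma~\ref{lem:spiral} resembles the theorem that the third pedal triangle is similar to the original triangle \cite[Section~1.9]{coxeter}.

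\section{Three parents per agent}
\label{sec:three}

This section gives the three-parent networks and the depth lower bounds. Appendix~\ref{app:three} contains the proofs.

\subsection{The oblivious designer setting}
\label{sec:oblivious}

\begin{theorem}
\label{thm:oblivious}
For $d\ge2$, one network with at most three parents per agent, at most $4d^2$ agents, and depth $O(d\log d)$ is exact for every distribution.
\end{theorem}

The network alternates between improving its current prediction and refitting over all earlier ones. Call $p_1,\ldots,p_n$ a \emph{chain} if $Y-p_j$ is orthogonal to $x_1,p_1,\ldots,p_j$ for every $j$. Equivalently, $p_j=\fit(x_1,p_1,\ldots,p_j)$. Error does not increase along a chain, and every subsequence of a chain is a chain.

\begin{lemma}
\label{lem:insert}
For every $n\ge1$, there is a fixed gadget that computes $\fit(x_1,p_1,\ldots,p_n,q)$ whenever $p_1,\ldots,p_n$ is a chain and $q$ is better than $p_n$. It has at most $4n$ agents, each with at most three parents, and depth at most $2+\lceil\log_2n\rceil$.
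\end{lemma}

All agents of this gadget observe $x_1$. For $n\le2$, one agent receives all the inputs. For $n=3$, one agent computes $g=\fit(x_1,p_1,p_2,q)$, and a second receives $p_2,p_3,g$. For $n\ge4$, put $m=\lfloor n/2\rfloor$ and recurse, with the same $q$, on the three shorter chains
\begin{equation}
\label{eq:subchains}
 (p_1,\ldots,p_m,p_n),\qquad (p_m,\ldots,p_n),\qquad (p_m,p_n).
\end{equation}
One more agent receives the three results.

The network of Theorem~\ref{thm:oblivious} begins with the source $p_1=\fit(x_1)$ and has rounds $t=1,\ldots,d-1$. Round $t$ creates the agents $\fit(x_i,p_t)$ for $i=2,\ldots,d$. They are the leaves of a balanced binary tree whose other agents observe $x_1$ and whose edges point toward its root $q_t$. The gadget of Lemma~\ref{lem:insert}, applied to $p_1,\ldots,p_t$ and $q_t$, then produces $p_{t+1}$. The output is $p_d$.

\subsection{The adaptive designer setting}
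\label{sec:adaptive}

\begin{theorem}
\label{thm:adaptive}
Every distribution of feature rank $r\ge1$ has an exact network with at most three parents per agent, at most $1+\binom r2$ agents, and depth at most $r$.
\end{theorem}

We follow \cite[Theorem~5.2]{networks}. Keep $r$ features that form a basis of $H$, and select them one at a time. Let $H_t$ be the span of the first $t$ selected features. Put $p_t=\fit(H_t)$, and put $q_{t,i}=\fit(H_t,x_i)$ for each unselected $x_i$. Call $x_i$ \emph{active} at time $t$ if $q_{t,i}\ne p_t$. As long as $p_t\ne f^*$, some feature is active, and we select an active $x_j$ whose $q_{t,j}$ has the largest error. Then $p_{t+1}=q_{t,j}$. We will show that each remaining feature can be updated by one agent:
\begin{equation}
\label{eq:update}
 q_{t+1,i}=\fit(x_i,p_t,p_{t+1},q_{t,i}).
\end{equation}

\subsection{Depth lower bounds}

\begin{theorem}
\label{thm:depth}
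On some normalized distribution of rank $d$, every exact network has depth at least $d$. If a network of depth $D$ with at most $b$ parents per agent is exact for all normalized distributions, then $(2b)^D\ge d!$.
\end{theorem}

As in \cite[Theorem~5.3]{networks}, we rescale the example of \cite[Theorem~5.9]{krr}. Take independent standard Gaussians $Z_0,\ldots,Z_{d-1}$, put $Z_d=0$, and let
\begin{equation}
\label{eq:ordered}
 x_i=\frac{Z_{i-1}-Z_i}{\sqrt2}\quad(1\le i\le d),\qquad
 Y=\frac1d\sum_{i=1}^dx_i=\frac{Z_0}{\sqrt2\,d}.
\end{equation}
This distribution is normalized and has rank $d$. It forces some path to visit all the features in order.

\section{Two parents per agent}
\label{sec:two}

\begin{lemma}
\label{lem:gadget}
There is a fixed gadget of $41$ agents, each observing $x$ and having two parents, that computes $\fit(x,f_1,f_2,f_3)$ from $f_1,f_2,f_3$. This holds for all random variables $x,f_1,f_2,f_3,Y$ with finite second moments.
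\end{lemma}

Write $f*g$ for a new agent that observes $x$ and receives $f$ and $g$. A \emph{spiral} is a sequence that is continued from its first three terms by the rule
\[
 z_{n+3}=z_n*z_{n+2}.
\]
The gadget has four stages, with $10$, $7$, $20$, and $4$ agents.
\begin{enumerate}
\item Let $s_0=(f_1*f_2)*f_3$, and let $s_{n+1}=s_n*\bigl(((s_n*f_1)*f_2)*f_3\bigr)$ for $n=0,1$.
\item Continue $s_0,s_1,s_2$ to a spiral $s_0,\ldots,s_9$.
\item Continue $s_0,s_3,s_6$ to a spiral $u_0,\ldots,u_{12}$, and continue $s_3,s_6,s_9$ to a spiral $v_0,\ldots,v_{12}$.
\item Output $\bigl(u_{12}*(v_2*v_8)\bigr)*(v_6*v_{12})$.
\end{enumerate}

Here is the idea of the proof in Appendix~\ref{app:two}. Predictions correspond to points of a plane, with the target at the origin, and $f*g$ is the foot of the perpendicular from the origin to the line through $f$ and $g$. Every three steps, a spiral repeats itself up to a rotation and a scaling. This gives short formulas for the points in the last stage. They show that the line through $u_{12}$ and $v_2*v_8$ and the line through $v_6$ and $v_{12}$ are parallel and distinct. The line joining their two feet therefore passes through the origin, and the last agent finds it.

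Now replace each three-parent agent in Theorems~\ref{thm:oblivious} and~\ref{thm:adaptive} by this gadget, with $x$ the feature of that agent. By induction in topological order, all the original predictions are preserved. The replacement does not depend on the distribution, and it multiplies the number of agents and the depth by at most $41$. This proves parts (i) and (ii) of Theorem~\ref{thm:main}.

\section{Lower bound on the number of agents}
\label{sec:size}

\begin{theorem}
\label{thm:size}
For $d\ge2$, there is a normalized distribution of rank $d$ with $Y=f^*$ on which every exact network satisfies
\begin{equation}
\label{eq:pairs}
 \sum_i\binom{|\Pa(A_i)|+1}{2}\ge\binom d2.
\end{equation}
\end{theorem}

With parent limit $b$, an exact network thus has at least $\binom d2/\binom{b+1}2$ agents. Together with Theorem~\ref{thm:depth}, this proves part (iii) of Theorem~\ref{thm:main}.

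Consider pairs $(\Sigma,c)$ of a symmetric $d\times d$ matrix and a vector in $\R^d$. The pairs with $\Sigma$ positive definite, all $\Sigma_{ii}<1$, and $\|\Sigma^{-1}c\|_1<1$ form an open set containing $(I/2,0)$. There are countably many nonzero polynomials with rational coefficients in the entries of $c$ and the upper triangle of $\Sigma$, and each vanishes on a null set. So we can fix a pair in this open set at which none of them vanishes. Let
\begin{equation}
\label{eq:generic}
 x\sim N(0,\Sigma),\qquad Y=(\Sigma^{-1}c)^\top x.
\end{equation}
This distribution is normalized and has rank $d$, with $Y=f^*$ and $\E[xY]=c$.

Fix a network, and write the prediction of $A_i$ as $w_i^\top x$. If $A_i$ observes $x_\ell$, its \emph{input vectors} are the coordinate vector $e_\ell$ and the vectors $w_j$ of its parents. Call a symmetric matrix $\Delta$ \emph{invisible} if $u^\top\Delta v=0$ whenever $u$ and $v$ are input vectors, possibly equal, of the same agent. Theorem~\ref{thm:size} follows from the next two lemmas, which we prove in Appendix~\ref{app:size}. The first is \cite[Lemma~7.2]{networks}.

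\begin{lemma}
\label{lem:count}
If \eqref{eq:pairs} fails, then some nonzero symmetric matrix is invisible.
\end{lemma}

\begin{lemma}
\label{lem:rigid}
If the network is exact for \eqref{eq:generic}, then only the zero matrix is invisible.
\end{lemma}

\subsection*{AI use statement}

This paper and its proofs were produced by an AI system. The proofs have not been checked with a proof assistant.

\appendix

\section{Proofs for the preliminaries}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Part (a) holds because $p$ has the least error even in the larger space. Part (b) is \eqref{eq:split} with $k=1$. In (c), the hypothesis says that $P_Wf=P_Wg=p$. So \eqref{eq:split} gives $\fit(W,f,g)=p+\fit(f-p,g-p)$. This vector lies in the subspace $\spn(x,p,f,g)$ of $\spn(W,f,g)$, and (a) applies.
\end{proof}

\section{Proofs for three parents per agent}
\label{app:three}

\subsection{The fixed network}

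\begin{proof}[Proof of Lemma~\ref{lem:insert}]
We check the gadget of Section~\ref{sec:oblivious} by induction on $n$. The case $n\le2$ is immediate.

For $n=3$, let $W=\spn(x_1,p_1,p_2)$. The prediction $g=\fit(W,q)$ is better than $p_2=\fit(W)$, because $q$ is. Hence $\spn(W,g)=\spn(W,q)$ by Lemma~\ref{lem:proj}(b). Both $Y-p_3$ and $Y-g$ are orthogonal to $W$, so Lemma~\ref{lem:proj}(c) gives $\fit(x_1,p_2,p_3,g)=\fit(W,p_3,g)=\fit(W,p_3,q)$.

For $n\ge4$, let $L$, $R$, and $K$ be the spans of the three chains in \eqref{eq:subchains}, in that order, each together with $x_1$. Let $V=L+R$, and write $g_S=\fit(S,q)$ for $S\in\{L,R,K,V\}$. We must compute $g_V$. The last agent receives $g_K,g_L,g_R$. By Lemma~\ref{lem:proj}(c) with $W=\spn(K,q)$, it predicts $\fit(Z)$, where
\[
 Z=\spn(K,q,g_L,g_R)\subseteq\spn(V,q).
\]
By Lemma~\ref{lem:proj}(a), it is enough to show that $g_V\in Z$.

The spaces $U=\spn(x_1,p_1,\ldots,p_m)$ and $U'=\spn(p_j-p_m:j>m)$ are orthogonal, since $Y-p_j\perp U$ for all $j\ge m$. In terms of their subspaces $U_0=\spn(x_1,p_m)$ and $U_0'=\spn(p_n-p_m)$,
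\[
 V=U\oplus U',\qquad L=U\oplus U_0',\qquad R=U_0\oplus U',\qquad K=U_0\oplus U_0'.
\]
Thus $P_V=P_L+P_R-P_K$. Each of the four spaces $S$ has $\fit(S)=p_n$, and $q$ is better than $p_n$. By Lemma~\ref{lem:proj}(b), $g_S-p_n$ is a nonzero multiple of $q-P_Sq$. So $Z$ contains $P_Lq$ and $P_Rq$. It also contains $P_Kq$, hence $P_Vq$, and hence $g_V$.

For the size, give a chain of length $n\ge3$ the weight $k=n-2$. Weight one costs two agents and depth two. A larger weight splits into $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ at the cost of two agents and one more layer. This gives $4k-2$ agents and depth $2+\lceil\log_2k\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Suppose that $p_d\ne f^*$. Then no $p_t$ equals $f^*$, since error never increases along a path. Put $V_t=\spn(x_1,p_1,\ldots,p_t)$, and assume that $p_1,\ldots,p_t$ is a chain, as holds for $t=1$. The residual $Y-p_t$ is orthogonal to $x_1$ but not to $H$. So some leaf $\fit(x_i,p_t)$ is better than $p_t$, and therefore so is $q_t$. Lemma~\ref{lem:insert} gives $p_{t+1}=\fit(V_t,q_t)$. This prediction extends the chain, and it lies outside $V_t$ because it is better than $p_t=\fit(V_t)$. By induction, $V_1\subsetneq\cdots\subsetneq V_d\subseteq H$. But $V_1=\spn(x_1)$ has codimension at most $d-1$ in $H$. Hence $V_d=H$ and $p_d=f^*$, a contradiction.

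Round $t$ uses at most $2d-3+4t$ agents and adds at most $3+2\lceil\log_2d\rceil$ layers. The network thus has at most $1+(d-1)(4d-3)\le4d^2$ agents and depth $O(d\log d)$.
\end{proof}

\subsection{The adaptive network}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
If $f^*=0$, any single agent is exact. Otherwise use the selection rule of Section~\ref{sec:adaptive}. We prove \eqref{eq:update} together with the following invariant: an unselected feature that is inactive at time $t$ is orthogonal to $H_t$. The invariant is trivial for $t=0$.

Assume it at time $t$. Let $x_j$ be selected next, and let $x_i$ be another unselected feature. Their components $\tilde x_j,\tilde x_i$ orthogonal to $H_t$ are linearly independent. By Lemma~\ref{lem:proj}(b), $p_{t+1}-p_t$ is a nonzero multiple of $\tilde x_j$. If $x_i$ is active, then $q_{t,i}-p_t$ is a nonzero multiple of $\tilde x_i$. If not, then $\tilde x_i=x_i$. In both cases $q_{t+1,i}=p_t+\fit(\tilde x_j,\tilde x_i)$ lies in $\spn(x_i,p_t,p_{t+1},q_{t,i})$, and Lemma~\ref{lem:proj}(a) gives \eqref{eq:update}.

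If $x_i$ is active at time $t$, then $q_{t,i}\ne p_{t+1}$ by the independence above, and $q_{t,i}$ is no worse than $p_{t+1}$ by the choice of $j$. So $p_{t+1}$ is not the unique best vector in $\spn(H_{t+1},x_i)$, and $x_i$ stays active. A feature that is inactive at time $t+1$ was therefore inactive at time $t$. It is orthogonal to $H_t$, to $Y-p_t$, and to $Y-p_{t+1}$, hence to $\spn(H_t,p_{t+1}-p_t)=H_{t+1}$. This completes the induction.

The network has one source for $p_1$ and one agent for each $q_{t,i}$ with $t\ge1$, given by \eqref{eq:update}. The inputs $p_0=0$ and $q_{0,i}\in\spn(x_i)$ are redundant and are left out. The agent $p_t$ has depth at most $t$, and $p_t=f^*$ for some $t\le r$. The number of agents is at most $1+\sum_{t=1}^{r-1}(r-t)=1+\binom r2$.
\end{proof}

\subsection{The depth lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Under \eqref{eq:ordered}, let the \emph{level} of an agent be the least $k\ge0$ such that its prediction lies in $\spn(x_1,\ldots,x_k)$. Consider an agent whose parents have largest level $k$, with $k=0$ for a source. A feature $x_j$ with $j\ge k+2$ is orthogonal to $Y$ and to all these parents, so it does not affect the fit. The agent therefore has level at most $k+1$ if it observes $x_{k+1}$, and at most $k$ otherwise. By induction, every agent of level $k$ ends a path whose features contain $x_1,\ldots,x_k$ as a subsequence. An exact output has level $d$, so the depth is at least $d$.

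Suppose that a network is exact for every relabeling of these features. Then each of the $d!$ orders occurs as a subsequence along some path from a source to the output. There are at most $b^{D-1}$ such paths, and each has at most $2^D$ subsequences. Hence $(2b)^D\ge d!$.
\end{proof}

\section{Proofs for two parents per agent}
\label{app:two}

\subsection{Spirals in the plane}

For $z,z'\in\CC$, let $F(z,z')$ be the foot of the perpendicular from $0$ to the line through $z$ and $z'$, and let $F(z,z)=z$. Rotations and scalings about $0$ commute with $F$, so $F(\eta z,\eta z')=\eta F(z,z')$. If $\zeta=F(z,z')$ is nonzero, then $z-\zeta$ and $z'-\zeta$ are perpendicular to $\zeta$. In other words,
\begin{equation}
\label{eq:foot}
 \Real(z/\zeta)=\Real(z'/\zeta)=1.
\end{equation}

\begin{lemma}
\label{lem:spiral}
Let $z_0,\ldots,z_N$ be nonzero complex numbers with $N\ge3$ and $z_{n+3}=F(z_n,z_{n+2})$ for $0\le n\le N-3$. Write $z_n/z_{n+1}=1+\ii a_n$, and suppose that $a_0$ and $a_1$ are real and nonzero. Then all $a_n$ are real and nonzero, and for $0\le n\le N-3$,
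\[
 \frac1{a_n}+\frac1{a_{n+1}}+\frac1{a_{n+2}}=0,\qquad z_{n+3}=\frac{z_3}{z_0}\,z_n.
\]
\end{lemma}
\begin{proof}
Suppose that $a_n$ and $a_{n+1}$ are real and nonzero. By \eqref{eq:foot}, both $z_{n+2}/z_{n+3}$ and $z_n/z_{n+3}$ have real part one. The first fact says that $a_{n+2}$ is real. The second says that
\[
 1=\Real\bigl[(1+\ii a_n)(1+\ii a_{n+1})(1+\ii a_{n+2})\bigr]
  =1-a_na_{n+1}-a_{n+1}a_{n+2}-a_{n+2}a_n.
\]
This forces $a_{n+2}\ne0$, and division by $a_na_{n+1}a_{n+2}$ gives the first identity. That identity shows that the sequence $(a_n)$ has period three. So $z_n/z_{n+3}$, the product in brackets, does not depend on $n$.
\end{proof}

One special case will be used twice. Suppose that $1/\eta=1+\ii a$ with $a$ real and nonzero, and that $F(1,\eta^2)\ne0$. The sequence $1,\eta,\eta^2,F(1,\eta^2)$ has $a_0=a_1=a$, so the lemma gives $a_2=-a/2$. That is,
\begin{equation}
\label{eq:half}
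 \frac{\eta^2}{F(1,\eta^2)}=1-\frac{\ii a}2.
\end{equation}

\subsection{Verifying the gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Reduction to the plane.}
Apply \eqref{eq:split} with $W=\spn(x)$. Each prediction in the gadget, and also the target, is $\fit(x)$ plus the fit from the components of its inputs orthogonal to $x$. So it is enough to treat $x=0$. Projecting $Y$ onto $V=\spn(f_1,f_2,f_3)$ changes no fit, so we may also assume that $Y\in V$. The target is now $Y$. If $Y=0$, every agent predicts it. Otherwise, scale $Y$ to have norm one and embed $V$ isometrically in $\R\times\CC$ with $Y=(1,0)$.

The fit from the single vector $(1,z)$ is
\[
 \varphi(z)=\frac{(1,z)}{1+|z|^2},\qquad\text{with error }\frac{|z|^2}{1+|z|^2}.
\]
This error increases with $|z|$ and is less than the error of the zero vector. A nonzero prediction is the projection of $Y$ onto its own span, so it equals $\varphi(z)$ for a unique $z$, which we call its \emph{point}. The span of $\varphi(z)$ and $\varphi(z')$ contains $\varphi(\zeta)$ exactly when $\zeta$ is a real affine combination of $z$ and $z'$. Therefore
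\[
 \varphi(z)*\varphi(z')=\varphi\bigl(F(z,z')\bigr).
\]
Some multiple of some $f_k$ is better than the zero vector, and $s_0$ is no worse than any such multiple. So $s_0$ and all its descendants have nonzero predictions, and we identify these agents with their points. The target has point $0$.

Suppose, for a contradiction, that the point of the output is not $0$. Every agent has a path to the output, so all the points are nonzero.

\smallskip
\emph{Stage 1.}
Let $n\in\{0,1\}$. The residual of $s_n$ is a nonzero vector of $V$, so it is not orthogonal to all of $f_1,f_2,f_3$. The three agents in $((s_n*f_1)*f_2)*f_3$ therefore cannot all repeat $s_n$, and so $|s_{n+1}|<|s_n|$. Also $s_{n+1}=F(s_n,h)$, where $h$ is the last of these three agents. By \eqref{eq:foot}, $s_n/s_{n+1}=1+\ii a_n$ with $a_n$ real and nonzero.

\smallskip
\emph{Stage 2.}
All later agents apply $F$, so we may divide every point by $s_0$. Lemma~\ref{lem:spiral} then gives
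\[
 (s_0,s_3,s_6,s_9)=(1,\mu,\mu^2,\mu^3)
\]
for some $\mu$. By \eqref{eq:foot}, $1/\mu=s_0/s_3=1+\ii\alpha$ with $\alpha$ real, and $\alpha\ne0$ because $|s_3|<|s_0|$.

\smallskip
\emph{Stage 3.}
The spiral $u$ starts with $1,\mu,\mu^2$, so Lemma~\ref{lem:spiral} applies again. The spiral $v$ starts with $\mu$ times these points. Writing $\nu=u_3=F(1,\mu^2)$, we get
\[
 u_{3k+j}=\mu^j\nu^k\quad(j=0,1,2),\qquad v_n=\mu u_n.
\]
By \eqref{eq:half}, $1/\nu=(1+\ii\alpha)^2(1-\ii\alpha/2)=1+\ii\beta$, where $\beta=\alpha(3+\alpha^2)/2$. In particular, $\beta$ is real and differs from both $0$ and $\alpha$.

\smallskip
\emph{Stage 4.}
Put $\xi=F(1,\nu^2)$ and $\omega=v_6*v_{12}$. Then
\[
 u_{12}=\nu^4,\qquad
 v_2*v_8=F(\mu^3,\mu^3\nu^2)=\mu^3\xi,\qquad
 \omega=F(\mu\nu^2,\mu\nu^4)=\mu\nu^2\xi.
\]
Since $\omega\ne0$, we have $\xi\ne0$. Divide the first two points by $\omega$, and use \eqref{eq:half} for $\nu$ and for $\mu$:
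\[
 \frac{u_{12}}{\omega}=\frac1\mu\cdot\frac{\nu^2}{\xi}
 =(1+\ii\alpha)\Bigl(1-\frac{\ii\beta}2\Bigr),\qquad
 \frac{v_2*v_8}{\omega}=\frac1\nu\cdot\frac{\mu^2}{\nu}
 =(1+\ii\beta)\Bigl(1-\frac{\ii\alpha}2\Bigr).
\]
Both numbers have real part $1+\alpha\beta/2$, and their difference is $3\ii(\alpha-\beta)/2\ne0$. The line through them is vertical, so
\[
 u_{12}*(v_2*v_8)=\Bigl(1+\frac{\alpha\beta}2\Bigr)\omega.
\]
Since $\alpha\beta\ne0$, this is a real multiple of $\omega$ other than $\omega$ itself. The line through it and $\omega$ contains $0$. Hence the output has point $0$, a contradiction.
\end{proof}

\section{Proofs for the lower bound on the number of agents}
\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Symmetric matrices with zero diagonal form a space of dimension $\binom d2$. At every agent, impose $u^\top\Delta v=0$ for each pair of two different inputs. The number of these homogeneous linear equations is the left side of \eqref{eq:pairs}, so they have a nonzero solution $\Delta$ in this space. It remains to pair each input with itself. We have $e_\ell^\top\Delta e_\ell=0$ from the diagonal. For a parent $A_j$, induction in topological order shows that the bilinear form $u^\top\Delta v$ vanishes on the span of the input vectors of $A_j$. This span contains $w_j$, so $w_j^\top\Delta w_j=0$.
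\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
At each agent, choose inputs whose vectors form a basis for the span of its input vectors. Keeping these choices, run the normal equations on an arbitrary symmetric matrix $C$ and vector $\gamma$. That is, define in topological order
\[
 w_i(C,\gamma)=B_i\,(B_i^\top CB_i)^{-1}B_i^\top\gamma,
\]
where the columns of $B_i$ are the vectors $e_\ell$ or $w_j(C,\gamma)$ of the inputs chosen at $A_i$. Let $\Omega$ be the set of pairs $(C,\gamma)$ for which all these inverses exist. It is open and contains $(\Sigma,c)$, where the formulas return the actual vectors $w_i$. By Cramer's rule and induction, each coordinate of $w_i(C,\gamma)$ is a ratio of polynomials with rational coefficients whose denominator has no zero in $\Omega$.

Let $w$ be the function belonging to the output agent. Exactness says that $\Sigma\,w(\Sigma,c)=c$. No nonzero polynomial with rational coefficients vanishes at $(\Sigma,c)$, so clearing denominators gives
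\[
 C\,w(C,\gamma)=\gamma\qquad\text{for all }(C,\gamma)\in\Omega.
\]
It follows that $C$ is invertible whenever $(C,\gamma)\in\Omega$. Indeed, $\Omega$ is open, so the range of $C$ contains every vector close to $\gamma$.

Now let $\Delta$ be invisible and let $t$ be real. By induction in topological order, replacing $(\Sigma,c)$ by $(\Sigma+t\Delta,c)$ changes none of $B_i$, $B_i^\top CB_i$, and $w_i$, because $B_i^\top\Delta B_i=0$. Hence $(\Sigma+t\Delta,c)\in\Omega$, and $\Sigma+t\Delta$ is invertible for every real $t$. A nonzero eigenvalue $\lambda$ of the symmetric matrix $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ would contradict this at $t=-1/\lambda$. So $\Delta=0$.
\end{proof}

\end{document}
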